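# Interior Point Algorithms for General Linear Complementarity Problems with Few Disjoint Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point algorithms in EP form give up on a linear complementarity problem (LCP) as soon as they meet one vector $y$ that violates the $\mathcal P_*(\kappa)$ inequality. We ask what can be done when such certificates exist, but no $k+1$ of them have pairwise disjoint supports, where the support consists of the indices with $y_i(My)_i\ne0$. We prove that, in every dimension, some $2k$ indices then meet all certificates for the larger parameter given by $1+4\kappa'=400(k+1)^2(1+4\kappa)$. Both the number $2k$ and the order $k^2$ are best possible.

For an arbitrary rational LCP of size $L$, we find in time $4^k\,\mathrm{poly}(L,\kappa)$ a solution, a secondary ray in the sense of Lemke, or $k+1$ disjoint certificates. An LCP with at most $k$ disjoint certificates is thus decided in this time if its matrix is sufficient, copositive-plus or strictly semimonotone. If its principal minors are nonzero, all its solutions can be listed in time $2^{O(k)}\mathrm{poly}(L,\kappa)$. With no further assumption on the matrix, it is decided in time $(2n+1)^{2k}\mathrm{poly}(L,\kappa)$.

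*Key words:* linear complementarity problem, $\mathcal P_*(\kappa)$-matrix, EP theorem, interior point method, packing and covering, parameterized complexity.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *Linear Complementarity Problem* (LCP) asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

The problem is NP-hard, but for $\mathcal P_*(\kappa)$-matrices *Interior Point Methods* (IPMs) solve it in time polynomial in $\kappa$ and the input size [12].

Illés, Nagy and Terlaky [9,10] made several IPMs applicable to arbitrary matrices. When a step fails, their algorithms return the Newton direction as a certificate that $M\notin\mathcal P_*(\kappa)$. This is an algorithmic counterpart of the existentially polytime (EP) theorem of Fukuda, Namiki and Tamura [8]. Two recent papers improve the dependence on $\kappa$. E.-Nagy and Végh [6] use the certificates as cutting planes, and replace $\kappa$ by its best value under row scaling. Ma, Végh and Vladu [15] reduce the dependence from linear to square root. None of these methods is guaranteed to decide (1) if $M$ has even one negative diagonal entry. Moreover, one bad $3\times3$ principal submatrix can make all their bounds exponential [6, Proposition 1.6].

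A single certificate may therefore point to a very small defect. *What does it cost to require that the algorithm give up only after finding $k+1$ certificates on disjoint sets of indices?* To our knowledge this question has not been studied. We obtain three kinds of results.

* **Short certificates.** Every certificate can be shortened in polynomial time to one that uses at most two of its indices. The price is a factor $n^2$ in $1+4\kappa$ (Theorem 13).
* **Packing and covering.** Certificates satisfy a dimension-free theorem of Erdős–Pósa type [7]. If there are at most $k$ disjoint ones, then $2k$ indices meet all those that are stronger by a factor $400(k+1)^2$ (Theorem 15). Both theorems are sharp, apart from the constants in the loss factors (Proposition 16).
* **Algorithms.** For every rational LCP we find a solution, a secondary ray or $k+1$ disjoint certificates in time $4^k\mathrm{poly}(L,\kappa)$ (Theorem 19). Under the promise of at most $k$ disjoint certificates, the ray alternative can be removed. The overhead is then $2^{O(k)}$ for nondegenerate matrices (Theorem 22) and $(2n+1)^{2k}$ in general (Theorem 25).

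In particular, for polynomially bounded $\kappa$, sufficient and nondegenerate LCPs remain polynomially solvable with $O(\log n)$ disjoint certificates, however strong these are. The defective indices need not be known. This matters because it is already hard to decide whether any certificate exists [15, Theorem 1.4].

The closest structural result is that of Cottle and Guu [3]: sufficiency is determined by the $2\times2$ principal submatrices of the principal pivot transforms. Theorem 13 is a quantitative and constructive form of it. We measure certificates by an operator norm, in a variant of [15, Theorem 1.1]. A set that meets all certificates is the analogue of a strong backdoor in satisfiability [21], where vertex covers are a known tool [18]. Our outer loop follows the implicit hitting set scheme [16]. Parameterized algorithms for LCPs in terms of sparsity were given in [19].

Section 2 introduces certificates and subproblems, and Section 3 collects the earlier results we need. Section 4 proves the structural theorems and Section 5 presents the algorithms. The Appendix analyses the interior point subroutine.

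**Notation:** We write $[n]=\{1,\dots,n\}$, $e$ for the all-one vector and $e_i$ for unit vectors. Products, quotients and square roots of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The principal submatrix on $S$ is $M_{SS}$, and the empty matrix has determinant 1. Throughout, $\kappa\ge0$ and

$$K=\sqrt{1+4\kappa}.$$

Statements about running time refer to rational $M,q,\kappa$ of total encoding length $L$. The corresponding existence statements hold for real data.

## 2. Matrix classes and certificates

**Definition 1** A vector $y$ is a *$\kappa$-certificate* for $M$ if the products $p_i=y_i(My)_i$ satisfy

$$\sum_i p_i+4\kappa\sum_{i:\,p_i>0}p_i<0 .$$

Its *support* is $\mathcal I(y)=\{i:p_i\neq0\}$. It is *short* if $|\mathcal I(y)|\le2$. Certificates are said to be disjoint, or to meet or avoid a set, when their supports do.

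Thus $M\in\mathcal P_*(\kappa)$ exactly when there is no $\kappa$-certificate. The matrices that are $\mathcal P_*(\kappa)$ for some $\kappa$ are the *sufficient* ones [20]. A vector whose products are nonpositive and not all zero is called *sign reversing*. It is a certificate for every $\kappa$.

**Definition 2** Let $\nu_\kappa(M)$ be the largest number of pairwise disjoint $\kappa$-certificates. Let $\tau_\kappa(M)$ be the least size of a set meeting all $\kappa$-certificates, and $\tau^\circ_\kappa(M)$ the least size of a set meeting all short ones.

The union of the supports in a maximal disjoint family of short certificates meets every short certificate. Hence

$$\tau^\circ_\kappa(M)\le\min\{\tau_\kappa(M),\,2\nu_\kappa(M)\}. \tag{2}$$

**Example 3** Let $Q\in\mathcal P_*(\kappa)$. Multiplying $k$ rows of $Q$ by arbitrary nonzero numbers gives a matrix with $\nu_\kappa\le\tau_\kappa\le k$. The same bound holds for $\begin{pmatrix}P&U\\0&Q\end{pmatrix}$, with any $P$ of order $k$ and any $U$. Such matrices need not be sufficient, and row scaling need not bring them into $\mathcal P_*(\kappa)$ for any moderate $\kappa$.

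A set $S$ is a *basis* if $\det M_{SS}\ne0$, and $M$ is *nondegenerate* if every set is a basis. For a basis $S$, exchanging $y_i$ with $(My)_i$ for all $i\in S$ turns the graph of $M$ into the graph of the *principal pivot transform* $M^S$. The products $p_i$ do not change. Moreover [4],

$$\det (M^S)_{TT}=\det M_{S\triangle T,\,S\triangle T}\,/\det M_{SS}. \tag{3}$$

**Definition 4** A *reduction* of $M$ to $F\subseteq[n]$ is a matrix $(M^S)_{FF}$, where $S$ is a basis.

Padding with zeros and undoing the pivot turns a certificate for a reduction into one for $M$ with the same nonzero products. We use this lifting without further mention.

Let $\sigma\subseteq C\subseteq[n]$ and $F=[n]\setminus C$. The *subproblem* with *pattern* $\sigma$ consists of the equations

$$s=Mx+q,\qquad s_\sigma=0,\qquad x_{C\setminus\sigma}=0 \tag{4}$$

and the conditions $x_F,s_F\ge0$, $x_Fs_F=0$. No signs are prescribed on $C$. The solutions of (1) are exactly the nonnegative solutions of the $2^{|C|}$ subproblems. If $S$ is a basis with $S\cap C=\sigma$, the subproblem is an ordinary LCP with matrix $(M^S)_{FF}$.

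Call $\sigma$ *independent* if the columns of $[-M,I]$ belonging to $x_\sigma$ and $s_{C\setminus\sigma}$ are linearly independent.

**Lemma 5** *The following can be done in polynomial time.*

(a) *Given $\sigma$, find an independent $\sigma'\subseteq\sigma$ such that, for every $q$, each solution of (4) for $\sigma$ has the same $(x_F,s_F)$ as some solution of (4) for $\sigma'$.*

(b) *Given an independent $\sigma$, find a basis $S$ with $S\cap C=\sigma$, or a sign reversing vector whose support is a single index of $F$.*

**Proof:** (a) A dependence is a vector $y\ne0$ that vanishes outside $\sigma$ and has $(My)_{\sigma\cup F}=0$. Pick $i$ with $y_i\neq0$. Subtracting a multiple of $(y,My)$ from a solution of (4) makes $x_i=0$, and preserves both (4) and $(x_F,s_F)$. Delete $i$ from $\sigma$ and repeat.

(b) Process the indices $i\in F$ in turn, adding the column of $x_i$ or of $s_i$ so that the chosen columns stay independent. If this always succeeds, we have a basis. Otherwise both columns of some $i$ lie in the span of those already chosen. Then there is a vector $(y,My)$ with $y_i=1$ and $(My)_i=-1$ whose other nonzero coordinates belong to chosen columns. Its support is $\{i\}$. ∎

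## 3. Previous results

The first statement is the EP modification of [10], applied to potential reduction [12,13]. We need it for an arbitrary interior starting point, so a proof is included in the Appendix.

**Proposition 6** *Let a rational LCP have a feasible point with $x,s>0$, and let $\kappa'\ge0$. In time polynomial in the input size and $\kappa'$, one can find a solution or a $\kappa'$-certificate.*

**Proposition 7** ([12]; see also [6, Theorem 1.5]) *A rational LCP with a $\mathcal P_*(\kappa')$-matrix can be solved, or shown to be unsolvable, in time polynomial in the input size and $\kappa'$.*

Lemke's method [14] works in the set

$$\mathcal Z=\{(x,s,t)\ge0:\ s=Mx+q+te,\ xs=0\}.$$

A *secondary ray* is a half-line $(x,s,t)+\lambda(\tilde x,\tilde s,\tilde t)$, $\lambda\ge0$, in $\mathcal Z$ with $t>0$ and $\tilde x\ne0$. The matrix $M$ is *strictly semimonotone* if every nonzero $y\ge0$ has a positive product $y_i(My)_i$. It is *copositive-plus* if $y^TMy\ge0$ for all $y\ge0$, with equality only when $(M+M^T)y=0$. The following is classical [4,14].

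**Proposition 8** *A strictly semimonotone matrix admits no secondary ray. If $M$ is copositive-plus or sufficient and a secondary ray exists, then (1) has no feasible point.*

**Proof:** We have $\tilde x(M\tilde x)=-\tilde t\tilde x$. This proves the first claim, and gives $\tilde t=0$ in the other two cases.

If $M$ is copositive-plus, then $M^T\tilde x=-\tilde s\le0$, and $\tilde x^Ts=0$ gives $q^T\tilde x=-te^T\tilde x<0$. So (1) is infeasible.

Suppose $M$ is sufficient and $(x',s')$ is feasible. The $i$th product of $x'-x-\lambda\tilde x$ is at most $x'_i(s'_i+t)-\lambda t\tilde x_i$. Taking $\lambda$ large gives a certificate for any prescribed $\kappa$, a contradiction. ∎

**Proposition 9** ([17]) *For $1\le k\le n$, one can construct in time $2^kk^{O(\log k)}\mathrm{poly}(n)$ a family $\mathcal U$ of subsets of $[n]$ with the following property: if $|B|\le k$, every subset of $B$ equals $S\cap B$ for some $S\in\mathcal U$.*

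We also use standard facts about *$\mathcal P$-matrices*, whose principal minors are all positive [4]. For such a matrix every nonzero vector has a positive product, and every LCP is strictly feasible and has exactly one solution.

## 4. Short certificates and disjoint certificates

For a square matrix $N$ and vectors $a,b\ge0$, consider the Newton matrix

$$A(a,b)=\operatorname{diag}(a)+\operatorname{diag}(b)N .$$

Its determinant is linear in each pair $(a_i,b_i)$. At an index with $a_i,b_i>0$, put

$$\alpha_i(y)=\frac{a_iy_i+b_i(Ny)_i}{2\sqrt{a_ib_i}},\qquad \beta_i(y)=\frac{a_iy_i-b_i(Ny)_i}{2\sqrt{a_ib_i}} .$$

Then $y_i(Ny)_i=\alpha_i^2-\beta_i^2$. If $a,b>0$ and $A(a,b)$ is nonsingular, the relation $\beta(y)=R\,\alpha(y)$ defines a matrix $R=R(N,a,b)$. For rational data, the signs and squares of its entries can be computed exactly.

### 4.1. Shortening a certificate

**Lemma 10** *Suppose $\det A(a,b)<0$ with $a,b\ge0$, or $\det A(a,b)=0$ with $a,b>0$. Then a short sign reversing vector for $N$ can be found in polynomial time.*

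**Proof:** In the second case, set $b_1,b_2,\dots$ to zero in turn. The determinant ends at $\prod_i a_i>0$. At the first index $l$ where it becomes nonzero, replacing $b_l$ by $0$ and by $2b_l$ gives opposite signs. So we may assume the first case.

By linearity, each pair $(a_l,b_l)$ can be replaced by $(1,0)$ or $(0,1)$ while the determinant stays negative. This yields a principal submatrix with negative determinant, which we again call $N$. We now pivot, in the spirit of [3].

* If some $N_{ii}<0$, return $e_i$.
* Otherwise, if some $N_{ii}>0$, pass to the Schur complement of this entry.
* Otherwise the diagonal is zero, and we choose $N_{ij}\ne0$. If $N_{ij}N_{ji}\ge0$, return the sign reversing vector $e_j-\operatorname{sign}(N_{ij})e_i$. If $N_{ij}N_{ji}<0$, pass to the Schur complement of the block on $\{i,j\}$.

Every pivot block has positive determinant, so each Schur complement is a smaller reduction with negative determinant. The process therefore returns a vector before the matrix becomes empty. ∎

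**Lemma 11** *From a $\kappa'$-certificate $y$ with support $F$, one can find in polynomial time either a short sign reversing vector with support in $F$, or a reduction $N$ to $F$ and vectors $a,b>0$ with*

$$\det A(a,b)>0\qquad\text{and}\qquad\|R(N,a,b)\|>\sqrt{1+4\kappa'}.$$

**Proof:** Apply Lemma 5 with $q=0$, $C=[n]\setminus F$ and $\sigma=\{i\in C:y_i\ne0\}$. Unless it returns a sign reversing vector, we get a reduction $N$ to $F$ and a vector $\xi\in\mathbb R^F$ with the same products as $y$ on $F$.

Put $a=|N\xi|$ and $b=|\xi|$. Both are positive. If $\det A(a,b)\le0$, use Lemma 10. Otherwise note that $\beta_i(\xi)=0$ where the product is positive, and $\alpha_i(\xi)=0$ where it is negative. The certificate inequality thus reads $\|\beta(\xi)\|^2>(1+4\kappa')\|\alpha(\xi)\|^2$. ∎

The next lemma is the main tool. It turns a large block of $R$ into a certificate that lives on that block alone.

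**Lemma 12** *Let $a,b>0$, $\det A(a,b)>0$ and $\|R_{TT}\|>K$. Then $N$ has a $\kappa$-certificate with support in $T$, or a short sign reversing vector. If $|R_{ij}|>K$ and $T=\{i,j\}$, where $i=j$ is allowed, such a vector can be found in polynomial time.*

**Proof:** Take unit vectors $u,v$ that vanish outside $T$ and satisfy $u^TRv>K$. Put $r=2\sqrt{ab}\,v$. For $(a',b')$ agreeing with $(a,b)$ on $T$, define

$$y=\operatorname{adj}A(a',b')\,r,\qquad d=\det A(a',b'),\qquad \Phi=\sum_{i\in T}u_i\beta_i(y)-Kd .$$

For $l\notin T$ we have $r_l=0$. By Cramer's rule, $y$, $d$ and $\Phi$ are therefore linear in the pair $(a'_l,b'_l)$. At $(a,b)$ we have $\Phi=d\,(u^TRv-K)>0$. So we can replace the pairs outside $T$, one at a time, by $(1,0)$ or $(0,1)$ and keep $\Phi>0$.

If $d<0$ at the end, apply Lemma 10. Suppose $d\ge0$. The identity $A(a',b')y=dr$ shows that the products $p_i$ of $y$ vanish outside $T$ and that $\alpha_T(y)=d\,v_T$. Hence $\Phi>0$ gives $\|\beta_T\|>K\|\alpha_T\|$. Since $p_i\le\alpha_i^2$ on $T$,

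$$\sum_ip_i+4\kappa\sum_{p_i>0}p_i\le(1+4\kappa)\|\alpha_T\|^2-\|\beta_T\|^2<0 .$$

For the last assertion, take $u=\pm e_i$ and $v=e_j$. Then $y$ is a positive multiple of the rational vector $\operatorname{adj}A(a',b')e_j$, and the sign of $\Phi$ is found by comparing signs and squares. ∎

**Theorem 13** *Let $y$ be a $\kappa'$-certificate for an arbitrary matrix $M$, where $1+4\kappa'\ge|\mathcal I(y)|^2(1+4\kappa)$. Then a short $\kappa$-certificate with support in $\mathcal I(y)$ can be computed from $y$ in polynomial time.*

**Proof:** Apply Lemma 11. In its second case, $R$ has order $|\mathcal I(y)|$ and norm greater than $|\mathcal I(y)|K$. So some $|R_{ij}|>K$, and Lemma 12 applies. ∎

### 4.2. Packing and covering

Theorem 13 already shows that $2\nu_\kappa(M)$ indices meet all certificates that are stronger by a factor $n^2$. To remove the dimension, we split a matrix of large norm into many blocks. Random coordinate restriction is a familiar device for such purposes [2], and here a second moment computation suffices.

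**Lemma 14** *Let $m\ge1$ be an integer and $R$ a square matrix. Suppose that all $|R_{ij}|\le K$, that all rows and columns have squared norm at most $3mK^2$, and that $\|R\|>20mK$. Then there are $m$ disjoint sets $T$ with $\|R_{TT}\|>K$.*

**Proof:** Let $R^0$ be the off-diagonal part of $R$, and $\lambda=\|R^0\|>19mK$. Choose unit vectors with $R^0v=\lambda u$ and $(R^0)^Tu=\lambda v$. By the row and column bounds, the numbers $w_i=u_i^2+v_i^2$ satisfy $w_i\le6mK^2/\lambda^2$. Their sum is 2. Put

$$p=\frac1{2m},\qquad \rho=\frac{p\lambda}{K}>9.5,\qquad c_{ij}=u_iR^0_{ij}v_j .$$

Colour the indices independently and uniformly with $2m$ colours. Let $T$ be the class of a fixed colour, and write its indicator at $i$ as $p+\eta_i$. Set

$$Y=\sum_{i\in T}w_i,\qquad Z=\sum_{i\ne j}\eta_i\eta_jc_{ij}.$$

Because $\sum_j(c_{ij}+c_{ji})=\lambda w_i$, we have

$$X:=u_T^TR^0_{TT}v_T=p^2\lambda+p\lambda(Y-2p)+Z=\rho K(Y-p)+Z .$$

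Moreover, $\mathbb EY=2p$ and

$$\operatorname{Var}Y\le p\sum_iw_i^2\le\frac{6p^2}{\rho^2},\qquad \mathbb EZ^2\le p^2\sum_{i<j}(c_{ij}+c_{ji})^2\le2p^2K^2 .$$

By Chebyshev's inequality, both $Y\ge3p/2$ and $Z\ge-3pK$ hold with probability at least $1-24/\rho^2-2/9>1/2$. On this event,

$$X-KY\ge pK\left(\frac{\rho-3}{2}-3\right)>0 .$$

Since $Y\ge2\|u_T\|\|v_T\|$, we get $\|R^0_{TT}\|>2K$, and hence $\|R_{TT}\|>K$. The expected number of colour classes with this property exceeds $m$. ∎

**Theorem 15** *Let $M$ be any real square matrix with $\nu_\kappa(M)\le k$. Then*

$$\tau_{\kappa'}(M)\le2k\qquad\text{for}\qquad1+4\kappa'=400(k+1)^2(1+4\kappa).$$

**Proof:** Put $m=k+1$. Take a maximal disjoint family of short $\kappa$-certificates. Let it have $k_1\le k$ members, and let $B_1$ be the union of their supports. No short $\kappa$-certificate avoids $B_1$.

By Lemma 10, $\det A(a,b)>0$ for every reduction $N$ to a subset of $[n]\setminus B_1$ and all $a,b>0$. Let $\mathcal R$ be the family of the corresponding matrices $R(N,a,b)$. The second alternative of Lemma 12 is excluded for them, so

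$$R\in\mathcal R,\ \|R_{TT}\|>K\quad\Longrightarrow\quad T\text{ contains the support of a }\kappa\text{-certificate}. \tag{5}$$

In particular, all entries of all $R\in\mathcal R$ have absolute value at most $K$.

Call $i\notin B_1$ *heavy* if row $i$ or column $i$ of some $R\in\mathcal R$ has squared norm greater than $3mK^2$. We claim that at most $k-k_1$ indices are heavy.

Otherwise, choose a set $H$ of $m-k_1$ heavy indices, and fix a witnessing row or column for each $i\in H$. The witnesses may come from different matrices. Let $i$ value each index $j\notin B_1\cup H$ at the square of the $j$th entry of its witness, or at zero if there is no such entry. Each value is at most $K^2$, and their total exceeds $2mK^2$.

Distribute the indices outside $B_1\cup H$ by the round-robin rule of fair division: the members of $H$ take turns, each picking a remaining index that it values most. The picks made before the first turn of $i$ are worth less than $mK^2$ to it. Of the remaining value, $i$ receives at least the fraction $1/|H|$, because each of its picks is worth at least as much to it as any later pick. So its set of picks $P_i$ is worth more than $K^2$.

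By (5), each of the disjoint sets $P_i\cup\{i\}$ contains the support of a $\kappa$-certificate. Together with the first family, this gives $k+1$ disjoint certificates. This contradiction proves the claim.

Let $B$ consist of $B_1$ and the heavy indices. Then $|B|\le2k_1+(k-k_1)\le2k$. Suppose a $\kappa'$-certificate avoids $B$. Lemma 11 gives a matrix $R\in\mathcal R$ with $\|R\|>20mK$, none of whose indices is heavy. Lemma 14 and (5) again produce $k+1$ disjoint $\kappa$-certificates, a contradiction. ∎

Thus, after branching on $2k$ indices, the handicap of every reduction to the other indices is $O((k+1)^2(1+\kappa))$. Up to the numerical constant, neither this theorem nor Theorem 13 can be improved.

**Proposition 16** *Let $k\ge1$ and $\kappa'\ge\kappa$.*

(a) *There is a matrix with $\nu_\kappa=k$ and $\tau_{\kappa'}=2k$.*

(b) *If $1+4\kappa'<\frac14(k+1)^2(1+4\kappa)$, then for every even $n$ there is a matrix of order $n$ with $\nu_\kappa\le k$ and $\tau_{\kappa'}>n/4$.*

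(c) *If $n$ is even and $1+4\kappa'<\frac14n^2(1+4\kappa)$, then some matrix of order $n$ has a $\kappa'$-certificate but no short $\kappa$-certificate.*

**Proof:** (a) Take the upper triangular matrix of order $2k+1$ with unit diagonal and all entries above it equal to $\omega>2\sqrt{1+4\kappa'}$. It is a $\mathcal P$-matrix, so the support of a certificate has at least two elements. For $i<j$, the vector $e_j-\frac\omega2e_i$ is a $\kappa'$-certificate with support $\{i,j\}$. Both equalities follow.

For (b) and (c), let $M=\begin{pmatrix}I&\omega ee^T\\0&I\end{pmatrix}$, with blocks of order $n/2$ and $\omega>0$. The products of $y=(u,v)$ are $u_i(u_i+\omega e^Tv)$ and $v_j^2$. Suppose they vanish outside $T_1\cup T_2$, where $T_1$ and $T_2$ lie in the first and second block. Then the positive products sum to at least $\|v\|^2$, and the negative ones to at least $-\omega^2|T_1||T_2|\|v\|^2/4$. Both bounds are attained when $v$ is the indicator of $T_2$ and $u$ is $-\omega|T_2|/2$ times the indicator of $T_1$. Hence, for any $\kappa_0\ge0$, a $\kappa_0$-certificate with support in $T_1\cup T_2$ exists if and only if

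$$\omega^2|T_1||T_2|>4(1+4\kappa_0). \tag{6}$$

For (b), take $\omega=4K(k+1)/n$. By (6), every $\kappa$-certificate has more than $n/(k+1)$ indices in its support, so $\nu_\kappa\le k$. Deleting at most $n/4$ indices leaves $|T_1|,|T_2|\ge n/4$, and then (6) holds for $\kappa'$. For (c), take $\omega=2K$ in (6). ∎

## 5. Branching interior point algorithms in EP form

In this section $\kappa'$ is defined by $1+4\kappa'=n^2(1+4\kappa)$. The IPM is run with the bound $\kappa'$, and any certificate it returns is shortened by Theorem 13. We keep all short certificates found so far, and branch on a smallest set that meets them.

> **Algorithm 1 – Branching on certificates**
>
> **Input:** rational $M,q$; a bound $\kappa\ge0$; an integer $k\ge0$.
>
> **begin**
> 1. $\mathcal H:=\emptyset$.
> 2. Choose greedily a maximal disjoint subfamily of $\mathcal H$. If it has more than $k$ members, **return** $k+1$ of them.
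> 3. Compute a smallest set $C$ that meets every member of $\mathcal H$.
> 4. Run the search of Lemma 18 with $C$. If it finds a solution or a secondary ray, **return** it.
> 5. Otherwise add the short certificate it finds to $\mathcal H$, and go to step 2.
>
> **end.**

### 5.1. Arbitrary matrices

Call a right-hand side *generic* if it is not in the span of any $n-1$ columns of $[-M,I]$.

**Lemma 17** *For a subproblem with generic right-hand side, one can in time $\mathrm{poly}(L,\kappa)$ find a solution, establish that there is none, or find a short $\kappa$-certificate avoiding $C$. Such a certificate can also be computed from any two different solutions of the subproblem.*

**Proof:** By genericity, a solution has exactly one nonzero variable in each pair, and the corresponding columns are independent. So there is no solution if $\sigma$ is dependent.

If $\sigma$ is independent, Lemma 5(b) gives a certificate or an ordinary LCP on $F$, whose right-hand side is again generic. Test its feasibility by linear programming. A basic feasible solution is nondegenerate, so slightly increasing its nonbasic variables gives a strictly feasible point. Now apply Proposition 6 and Theorem 13.

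Two different solutions have different sets of nonzero variables, and these sets agree on $C$. Their difference is thus sign reversing with support in $F$, and Theorem 13 applies. ∎

Solving all subproblems is not enough. The set $C$ may still miss some certificates, so a subproblem may have several solutions, and the IPM may return one with a wrong sign on $C$. The next lemma uses parity to expose such a failure. Bisection along a homotopy is also used for rank-one games in [1].

**Lemma 18** *For any $M,q$ and $C$, one can find in time $2^{|C|}\mathrm{poly}(L,\kappa)$ a solution of (1), a secondary ray, or a short $\kappa$-certificate avoiding $C$.*

**Proof:** *Perturbation.* Replace $q$ by $q+(\delta,\delta^2,\dots,\delta^n)$ with $\delta=2^{-\mathrm{poly}(L)}$ sufficiently small. The new $q$ is not in the span of $n-1$ columns of $[-M,I,-e]$, and every feasible basis of the perturbed system is feasible for the original one. A perturbed solution therefore gives an original solution. A perturbed secondary ray gives an original one, or a solution if its initial vertex moves to $t=0$.

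The set $\mathcal Z$ now has the structure familiar from Lemke's method [4,14]. It is a union of edges of a simple polyhedron. In the relative interior of an edge, $t$ and exactly one variable of each pair are positive, and these variables determine the edge. Every vertex with $t>0$ lies on exactly two edges of $\mathcal Z$.

Call $t$ *critical* if $q+te$ is not generic. The level 0 is not critical, and every vertex with $t>0$ lies at a critical level. A critical level is a coordinate of a basic solution, so its numerator and denominator are bounded in absolute value by a computable $\Delta=2^{\mathrm{poly}(L)}$. At a positive noncritical level, every point of $\mathcal Z$ lies inside an edge on which $t$ is not constant.

Let $P>2\Delta^2$ be a power of two. Consider the grid formed by 0 and the positive odd multiples of $1/P$. No grid point is critical, and at most one critical level lies between consecutive grid points.

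*Bisection.* To evaluate a grid point $t$, apply Lemma 17 to all $2^{|C|}$ subproblems with right-hand side $q+te$. Stop if a certificate appears. Otherwise let $\mathcal S(t)$ be the set of computed solutions that are nonnegative.

Let $\bar t$ be the first grid point above $\Delta$. Each $-q_i$ is critical, so $q+\bar te>0$. At $\bar t$ we use $x=0$ as the computed solution for $\sigma=\emptyset$. Any other member of $\mathcal S(\bar t)$ lies on an edge along which $t\to\infty$. This edge gives a secondary ray, since $\tilde x=0$ would force $\tilde s>0$ and hence $x=0$. Any member of $\mathcal S(0)$ solves the LCP.

We may therefore assume $|\mathcal S(0)|=0$ and $|\mathcal S(\bar t)|=1$. With $\mathrm{poly}(L)$ evaluations, bisection finds consecutive grid points $t_1<t_2$ such that $|\mathcal S(t_1)|+|\mathcal S(t_2)|$ is odd.

*Pivoting.* From each point of these two lists, follow $\mathcal Z$ into the strip $t_1\le t\le t_2$ by complementary pivoting, until the path returns to the boundary of the strip. An unbounded edge inside the strip has $\tilde t=0$, so it is a secondary ray, and we stop. We also stop with a solution if $t=0$ is reached.

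All edges of such a path, except the first and the last, lie at the single critical level in the strip. Suppose we meet two different edges at that level with the same pattern on $C$. Take a relative interior point of each. The difference of their $x$-parts is sign reversing and avoids $C$, so Theorem 13 finishes the search. Consequently $O(2^{|C|})$ pivots suffice in total.

In the remaining case all paths end on the boundary. Since the number of starting points is odd, some path ends at a point outside the two lists. This point solves a subproblem at level $t_1$ or $t_2$. A solution of that subproblem was computed earlier, and it is a different one, for otherwise it would have been listed. The last assertion of Lemma 17 gives the certificate. ∎

**Theorem 19** *Let $M$ and $q$ be arbitrary rational data, $\kappa\ge0$ rational and $k\ge0$ an integer. Algorithm 1 returns one of the following:*

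1. *a solution of (1);*
2. *a secondary ray;*
3. *$k+1$ pairwise disjoint short $\kappa$-certificates.*

*Its running time is $2^{\min\{2k,\ \tau^\circ_\kappa(M)\}}\,\mathrm{poly}(L,\kappa)$.*

**Proof:** A new certificate avoids $C$, so its support differs from all earlier ones. Thus there are at most $n(n+1)/2+1$ rounds. In step 3 we have $|C|\le\tau^\circ_\kappa(M)$. We also have $|C|\le2k$, because the union of the supports chosen in step 2 meets all of $\mathcal H$.

A smallest $C$ is found in time $2^{|C|}\mathrm{poly}(n)$ by branching, to increasing depths, on the at most two indices of an uncovered certificate. Lemma 18 bounds the remaining work. ∎

Taking $k=n$ excludes the third outcome. Together with (2) and Proposition 8, this gives a result that requires no knowledge of $\nu_\kappa$ or $\tau_\kappa$.

**Corollary 20** *If $M$ is sufficient, copositive-plus or strictly semimonotone, then for any given $\kappa$ the problem (1) is solved, or shown to be infeasible, in time $\min\{2^{\tau_\kappa(M)},4^{\nu_\kappa(M)}\}\,\mathrm{poly}(L,\kappa)$.*

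### 5.2. Nondegenerate matrices

In general a secondary ray says nothing about solvability. For nondegenerate matrices we avoid it by first finding all indices that affect

$$\chi(S)=\operatorname{sign}\det M_{SS}.$$

Let $J^*$ be the set of indices $i$ with $\chi(S)\ne\chi(S\cup\{i\})$ for some $S$. We use the standard method for learning the relevant variables of a Boolean function [5].

**Lemma 21** *Let $M$ be nondegenerate and $\tau^\circ_\kappa(M)\le k$, where $1\le k\le n$. In time $2^kk^{O(\log k)}\mathrm{poly}(L)$ one can compute $J^*$, together with a sign reversing vector of support $\{i\}$ for each $i\in J^*$.*

**Proof:** If $\chi(S)\ne\chi(S\cup\{i\})$, then $(M^S)_{ii}<0$ by (3). This gives a sign reversing vector with support $\{i\}$. Hence $|J^*|\le k$.

Take $\mathcal U$ from Proposition 9 and start with $J=\emptyset$. While some $S\in\mathcal U$ has $\chi(S)\ne\chi(S\cap J)$, add the elements of $S\setminus J$ to $S\cap J$ one by one. The first sign change reveals an element of $J^*\setminus J$, which we add to $J$.

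After at most $k$ additions, the test passes on all of $\mathcal U$. Both $\chi(S)$ and $\chi(S\cap J)$ depend only on $S\cap J^*$, so they now agree for every $S$. Thus $J=J^*$. ∎

**Theorem 22** *Let $M$ be nondegenerate. Then (1) has at most $2^{\nu_\kappa(M)}$ solutions. Given $k\ge1$ with $\min\{\tau_\kappa(M),2\nu_\kappa(M)\}\le k$, all of them can be listed in time $2^kk^{O(\log k)}\mathrm{poly}(L,\kappa)$.*

**Proof:** If $C\supseteq J^*$, then by (3) every reduction to $[n]\setminus C$ is a $\mathcal P$-matrix. Every subproblem is then strictly feasible and has exactly one solution. Taking $C=J^*$ proves the first claim, since $|J^*|\le\nu_\kappa(M)$.

We may assume $k\le n$. Initialize $\mathcal H$ with the certificates of Lemma 21. In each round, compute a smallest set $C$ meeting all members of $\mathcal H$. Then $J^*\subseteq C$, and $|C|\le k$ by (2). Apply Proposition 6 to every subproblem. If a certificate is returned, shorten it, add it to $\mathcal H$ and start a new round.

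As in Theorem 19, there are $O(n^2)$ rounds. In the last one every subproblem is solved. By uniqueness, the nonnegative solutions found in that round are all the solutions of (1). ∎

In terms of $\tau_\kappa$, the base 2 is optimal under the Strong Exponential Time Hypothesis (SETH) [11].

**Proposition 23** *Assuming SETH, there is no $\varepsilon>0$ for which solvability of LCPs with nondegenerate $M$ and $\tau_0(M)\le k$ can be decided in time $(2-\varepsilon)^k\mathrm{poly}(L)$.*

**Proof:** Take a CNF formula in $x_1,\dots,x_{k-1}$. Let $\ell_c(x)$ be the sum of the literals of clause $c$, with a negated variable written as $1-x_i$. Consider the LCP with variables $x_i,v_c,x_0$ and slacks

$$s_i=1-x_i,\qquad s_c=v_c+\ell_c(x)-1,\qquad s_0=-x_0-\sum_cv_c .$$

Feasibility forces $v=0$ and $x_0=0$, so the solutions correspond to the satisfying assignments. The matrix is triangular with diagonal entries $\pm1$, hence nondegenerate.

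If the products of $y$ vanish at the indices $0,1,\dots,k-1$, then $y_1=\dots=y_{k-1}=0$, and the remaining products are $y_c^2\ge0$. So $\tau_0(M)\le k$. ∎

### 5.3. Deciding solvability for every matrix

For degenerate matrices, a subproblem may have many solutions even when its matrix is sufficient. We therefore need its whole solution set.

**Lemma 24** *Let a rational LCP with a $\mathcal P_*(\kappa')$-matrix be solvable. In time polynomial in the input size and $\kappa'$, one can select from each pair $(x_i,s_i)$ a variable that vanishes at all solutions.*

**Proof:** The difference of two solutions cannot be sign reversing. So if a variable is positive at one solution, its partner vanishes at all solutions. It follows that the solution set is a face of the feasible polyhedron. Let $2\delta$ be a positive lower bound, of polynomial size, on the positive coordinates of the vertices of this polyhedron.

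Compute a solution $z^*=(x^*,s^*)$ by Proposition 7. If $x_i^*>0$, select $s_i$. Otherwise fix $x_i=\delta$, drop the conditions on pair $i$, and apply Proposition 7 to the remaining LCP. If it returns a point with $s_i=0$, that point solves the full problem, and we select $s_i$. In all other cases we select $x_i$.

To justify the last choice, suppose some solution has $x_i>0$. Then $s_i=0$ at all solutions, and by convexity there are solutions with $x_i=\delta$ and with $x_i=2\delta$. So the auxiliary LCP returns a point $z$. If $z$ had $s_i\ne0$, its difference from $z^*$, or from the solution with $x_i=2\delta$, would be sign reversing. Hence $z$ has $s_i=0$, and $x_i$ was not selected. ∎

**Theorem 25** *Let $M$ be arbitrary. Given $k\ge\min\{\tau_\kappa(M),2\nu_\kappa(M)\}$, one can solve (1), or decide that it is unsolvable, in time $(2n+1)^k\,\mathrm{poly}(L,\kappa)$.*

**Proof:** Try all pairs $\sigma\subseteq C$ with $|C|\le k$. There are at most $(2n+1)^k$ of them. For each pair, use Lemma 5 to obtain $\sigma'$ and to write the subproblem of $\sigma'$ as an ordinary LCP on $F$. Apply Lemma 24 to it, with the time limit that is valid for $\mathcal P_*(\kappa')$-matrices. Discard the pair if any step fails.

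Otherwise, use linear programming to seek $x,s\ge0$ that satisfy (4) for $\sigma$ and have all selected variables equal to zero. Any such point solves (1).

Conversely, let (1) have a solution $z$. By (2), one of the sets $C$ tried meets all short $\kappa$-certificates. For this $C$, Lemma 5(b) returns a basis, and by Theorem 13 every reduction to $F$ is a $\mathcal P_*(\kappa')$-matrix. Choose $\sigma$ so that $z$ satisfies (4). By Lemma 5(a), the part of $z$ on $F$ solves the LCP of $\sigma'$. The selected variables therefore vanish at $z$, and the linear program is feasible. ∎

## 6. Summary

One certificate need not end an interior point computation. It can be shortened to at most two indices and used for branching. For fixed $k$ and polynomially bounded $\kappa$, every LCP with at most $k$ disjoint certificates is decidable in polynomial time.

Two limitations remain. First, for degenerate matrices outside the classes of Corollary 20, we do not know whether the overhead $n^{O(k)}$ for deciding solvability can be replaced by a function of $k$ alone. Second, we have not optimized the polynomial factors or used row scaling. When there is no certificate, the algorithm of [15] is faster. The parameter of [6] is incomparable with ours: Example 3 gives one direction, and triangular $\mathcal P$-matrices, which row scaling makes positive semidefinite, give the other (see Proposition 16(a)).

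## 7. Appendix

**Proof of Proposition 6:** Let the LCP have matrix $N$ of order $m$. Find a strictly feasible point of polynomial size by linear programming. We use the potential

$$f(x,s)=2m\ln(x^Ts)-\sum_i\ln(x_is_i)\ \ge\ m\ln(x^Ts).$$

With $\mu=x^Ts/(2m)$, consider the Newton system

$$\Delta s=N\Delta x,\qquad s\Delta x+x\Delta s=\mu e-xs .$$

If it is singular, a null vector is sign reversing, and we return it. If $\Delta x$ is a $\kappa'$-certificate, we return that.

Otherwise put $h=xs/\mu$, $u=\Delta x/x$ and $v=\Delta s/s$. Then $u_i+v_i=1/h_i-1$ and $\sum_ih_i=2m$, so

$$G:=\sum_ih_i(u_i+v_i)^2=\sum_i\frac1{h_i}\ge\frac m2 .$$

The positive terms among the numbers $h_iu_iv_i=\Delta x_i\Delta s_i/\mu$ sum to at most $G/4$. Since $\Delta x$ is not a certificate,

$$-\kappa'G\le\sum_ih_iu_iv_i\le G/4 .$$

Hence $\sum_ih_i(u_i^2+v_i^2)\le(1+2\kappa')G$. As $1/h_i\le G$, we obtain $\|u\|^2+\|v\|^2\le(1+2\kappa')G^2$.

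Take the step length $\theta=1/(4(1+2\kappa')G)\le1/2$. Then $|\theta u_i|,|\theta v_i|\le1/4$. Using $\ln(1+z)\le z$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, we see that the change in $f$ is at most

$$-\theta G+\frac{\theta^2G}{4}+\theta^2(1+2\kappa')G^2\le-\frac{\theta G}{2}=-\frac1{8(1+2\kappa')} .$$

Each step multiplies every coordinate by a factor in $[3/4,5/4]$. After step $j$ we may therefore round $x$ to a number of bits polynomial in $j$ and the input size, and recompute $s$, while losing at most half of this decrease.

Let $\delta>0$ be a lower bound, of polynomial size, on the positive coordinates of the vertices of the feasible polyhedron. After a number of steps polynomial in $\kappa'$ and the input size, we have $x^Ts<(\delta/(2m+1))^2$. Every pair then has a coordinate below $\delta/(2m+1)$.

By Carathéodory's theorem, some vertex is componentwise at most $(2m+1)(x,s)$. This vertex vanishes at all those small coordinates. Setting them to zero and solving a linear program gives an exact solution. ∎
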